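# DIRECTIONAL DIFFERENTIABILITY OF A GENERICALLY TILTED CONTINUAL MAXIMUM FUNCTION OF D.C. FUNCTIONS UNDER AN ERROR BOUND

Claude

*Autonomous unpublished manuscript*

## PREFACE

Demyanov and Zabrodin computed the directional derivative of a continual maximum function under the assumption that the maximizers move with bounded speed. This paper removes that assumption, for almost every linear tilt of the objective, when the data are differences of convex functions and the constraint sets are locally bounded and satisfy an error bound. With one parameter, almost every tilt makes the formula valid at all points at once. With several parameters, almost every tilt makes it valid at a prescribed point, and also almost everywhere on every smooth hypersurface. Examples show that the tilt cannot be omitted in general, and that the result fails for general quasidifferentiable functions.

## 1. INTRODUCTION

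Let $x\in E_n$, $y\in E_m$, and

$$f(x)=\max_{y\in G(x)}\phi(x,y),\qquad R(x)=\{y\in G(x)\mid \phi(x,y)=f(x)\}.$$

Demyanov and Zabrodin [1] proved the formula

$$f'(x;g)=\sup_{y\in R(x)}\ \sup_{q\in\Gamma(x,g,y)}\phi'(x,y;g,q),\tag{1}$$

where $\Gamma$ is the set of first-order feasible directions. They take $\phi$ Lipschitzian and directionally differentiable, and $G$ continuous, compact-valued and allowing first-order approximation. Their decisive hypothesis, Condition 2, requires convergent sequences of maximizers $y_k\in R(x+\alpha_kg)$ to approach their limits at the rate $O(\alpha_k)$. This is a hypothesis about the solutions of the perturbed problems, and it is hard to check from the data.

Other pointwise results rely on other structure. The case of smooth $\phi$ and constant $G$ is due to Danskin [2]. For smooth programs one may assume uniqueness of multipliers [3], constant rank [4], or convexity, second-order conditions or Hölder behavior of solutions [5–7]. Bai and Ye [8] treat general $C^1$ set-constrained problems under directional stability conditions, and obtain the derivative when the multiplier is unique. Mao and Ye [9] give upper estimates of directional subdifferentials in Asplund spaces.

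A second approach is to study typical problems. Spingarn and Rockafellar [10] did this for sufficiently smooth programs, and Drusvyatskiy, Ioffe and Lewis [11] for semi-algebraic ones. Bolte, Pauwels and Traoré [12] obtain a gradient formula almost everywhere for definable problems under a qualification condition. These results rest on Sard's theorem or on stratification.

We consider differences of convex functions (*d.c. functions*). They form a large class of quasidifferentiable functions, which contains the $C^{1,1}$ functions and is closed under finite maxima and minima [13]. Such functions need not be stratifiable, and Sard's theorem fails for them in three or more variables.

Assume that $\phi$ and the constraint defining $G$ are d.c., and that $G$ is nonempty-valued, locally bounded and satisfies an error bound. We replace $\phi$ by $\phi+p\cdot y$ and leave $G$ unchanged. Theorem 2 shows that, at a given point, (1) holds for almost every $p$, with no assumption on maximizers or multipliers. Moreover, for derivatives along a given line, one null set of tilts serves all points of that line. This cannot be proved by verifying Condition 2, which may fail for a whole interval of tilts (Example 1).

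## 2. AUXILIARY RESULTS

All convex functions below are finite on the whole space, and "mes" denotes Lebesgue measure. For a function $b(z)$ we write $b_\pi(z)=b(z)+\pi\cdot z$. For a function $\Phi(x,y)$ we write $\Phi_p(x,y)=\Phi(x,y)+p\cdot y$.

We use the following standard facts [14]. The subdifferential of a convex function is locally bounded and has closed graph. More generally, if convex functions $u_j$ converge to $u$ and $z_j\to z$, then any $\zeta_j\in\partial u_j(z_j)$ are bounded and have their cluster points in $\partial u(z)$. A convex function is differentiable on a Borel set of full measure, and its gradient is continuous on this set. If $b$ is continuous and $K$ is compact, then $c(\pi)=\max_Kb_\pi$ is convex. Wherever $c$ is differentiable, the maximizer is unique and equals $\nabla c(\pi)$.

The first lemma is a form of the superadditivity of the Monge–Ampère measure (see [15]).

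**Lemma 1.** *Let $c$ and $u$ be convex on $E_k$, and let $c$ be differentiable at each point of a compact set $A$. Then the compact set*

$$T=\{\pi+\zeta\mid \pi\in A,\ \zeta\in\partial u(\nabla c(\pi))\}$$

*satisfies* $\operatorname{mes}T\ge\operatorname{mes}A$.

*Proof.* Take smooth strictly convex functions $c_j\to c$ and $u_j\to u$, and put $T_j(\pi)=\pi+\nabla u_j(\nabla c_j(\pi))$. Suppose $T_j(\pi)=T_j(\pi')$, and let $z=\nabla c_j(\pi)$, $z'=\nabla c_j(\pi')$. Then

$$(\pi-\pi')\cdot(z-z')+(\nabla u_j(z)-\nabla u_j(z'))\cdot(z-z')=0 .$$

Both terms are nonnegative, so the first vanishes and $\pi=\pi'$. Thus $T_j$ is injective.

A product of two positive semidefinite matrices has nonnegative eigenvalues, so the Jacobian $\det(I+\nabla^2u_j\,\nabla^2c_j)$ is at least 1. Hence $\operatorname{mes}T_j(A)\ge\operatorname{mes}A$. By the convergence of subgradients, every neighborhood of $T$ contains $T_j(A)$ for large $j$. The assertion follows. ∎

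The next lemma says that, generically, a stationary point which is optimal on a prescribed compact set is locally optimal in the whole space. It plays the part that reduction to an active manifold plays in [11].

**Lemma 2.** *Let $b$ be d.c. on $E_k$ and let $K$ be compact. For almost every $\pi\in E_k$ the following is true. If $z\in K$ is a local maximizer of $b_\pi$ relative to $K$ and*

$$b_\pi'(z;w)\le0\qquad\forall w\in E_k,\tag{2}$$

*then $z$ is a local maximizer of $b_\pi$ on $E_k$.*

*Proof.* By intersecting $K$ with closed balls of rational center and radius, it suffices to treat global maximizers on a nonempty $K$. Let $K^\varepsilon$ be the closed $\varepsilon$-neighborhood of $K$, and put

$$c(\pi)=\max_Kb_\pi,\qquad c_\varepsilon(\pi)=\max_{K^\varepsilon}b_\pi .$$

Consider the Borel set of those $\pi$ at which $c$ is differentiable, (2) holds for $z=\nabla c(\pi)$, and $c_\varepsilon(\pi)>c(\pi)$ for all $\varepsilon>0$. We must show that every compact subset $A$ of this set is null.

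Write $b=u-v$ with $u,v$ convex, and introduce the compact set $Q=\bigcup_{z\in K}\partial v(z)$. Let $\pi\in A$, let $z_\varepsilon$ maximize $b_\pi$ on $K^\varepsilon$, and let $\zeta\in\partial u(z_\varepsilon)$. We claim that

$$\pi+\zeta\notin Q.\tag{3}$$

Otherwise $\pi+\zeta\in\partial v(z')$ for some $z'\in K$, and

$$u(z')\ge u(z_\varepsilon)+\zeta\cdot(z'-z_\varepsilon),\qquad v(z_\varepsilon)\ge v(z')+(\pi+\zeta)\cdot(z_\varepsilon-z').$$

Adding these inequalities gives $b_\pi(z')\ge b_\pi(z_\varepsilon)$, contrary to $c_\varepsilon(\pi)>c(\pi)$.

Next, given $\delta>0$, there is $\varepsilon>0$ such that all these choices of $\pi,z_\varepsilon,\zeta$ satisfy

$$\operatorname{dist}(\pi+\zeta,Q)\le\delta.\tag{4}$$

If not, take $\varepsilon_j\to0$ and triples $(\pi_j,z_j,\zeta_j)\to(\pi,z,\zeta)$ violating (4). Then $\pi\in A$, $z\in K$ and $b_\pi(z)\ge c(\pi)$, so $z=\nabla c(\pi)$. Also $\zeta\in\partial u(z)$. But (2) means that $\pi+\partial u(z)\subset\partial v(z)$. Hence $\pi+\zeta\in Q$, a contradiction.

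Apply Lemma 1 to $c_\varepsilon$, $u$ and compact subsets of $A$ on which $c_\varepsilon$ is differentiable. By (3) and (4), $\operatorname{mes}A\le\operatorname{mes}(Q^\delta\setminus Q)$. Since $Q$ is compact, the right-hand side tends to zero with $\delta$. ∎

Lemma 2 would suffice for one fixed value of the parameter. To treat all values at once we need a counting argument.

**Lemma 3.** *Let $a=a_1-a_2$, where $a_1,a_2$ are convex on $E_m$ and have a common subgradient at each point of a nonempty compact set $K$. Let $b$ be continuous on $K$. For almost every $p\in E_m$ the following is true. If $y_0\in K$ and, for some $L_0\ge0$,*

$$b_p(y)\le b_p(y_0)+L_0|a(y)-a(y_0)|\qquad\forall y\in K,\tag{5}$$

*then for every $L>0$ and all $y\in K$ sufficiently close to $y_0$,*

$$b_p(y)\le b_p(y_0)-L|a(y)-a(y_0)|.\tag{6}$$

*Proof.* For compact $F\subset K$ put

$$S_L(F,p)=\{y\in F\mid b_p(y')\le b_p(y)+L|a(y')-a(y)|\quad\forall y'\in F\}.$$

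By the triangle inequality, for any real $t$, every maximizer of $b_p-L|a-t|$ on $F$ belongs to $S_L(F,p)$.

First let $F$ be finite. For $y\in K$ choose $\eta_y\in\partial a_1(y)\cap\partial a_2(y)$. These vectors are bounded in norm by a constant $C$. The two numbers $a_i(y')-a_i(y)-\eta_y\cdot(y'-y)$, $i=1,2$, are nonnegative, and their difference is $a(y')-a(y)$. Hence, with $W=a_1+a_2$,

$$|a(y')-a(y)|\le W(y')-W(y)-2\eta_y\cdot(y'-y).$$

Consequently, if $y\in S_L(F,p)$, then $p+2L\eta_y$ lies in the polyhedron

$$P_y=\{\pi\mid y\text{ maximizes }(b-LW)_\pi\text{ on }F\}.$$

For distinct points $y$ these polyhedra intersect in null sets. Summing over $y\in F$ and using translation invariance, we obtain

$$\int_{\|p\|\le\rho}\#S_L(F,p)\,dp\le\operatorname{mes}\{\pi\mid\|\pi\|\le\rho+2LC\}.\tag{7}$$

This bound does not depend on $F$.

Now let $F_j$ be increasing finite sets whose union is dense in $K$. Take $y^*\in S_L(K,p)$, put $t=a(y^*)$, and let $y_j$ maximize $b_p-2L|a-t|$ on $F_j$. Then $y_j\in S_{2L}(F_j,p)$ and

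$$b_p(y^*)-o(1)\le b_p(y_j)-2L|a(y_j)-t|\le b_p(y^*)-L|a(y_j)-t|.$$

Thus $a(y_j)\to t$. Distinct values of $t$ therefore give distinct points $y_j$ for large $j$, so

$$\#\,a(S_L(K,p))\le\liminf_j\#S_{2L}(F_j,p).$$

By (7) and Fatou's lemma, for almost every $p$ the set $a(S_L(K,p))$ is finite for all positive integers $L$. Fix such a $p$.

Let (5) hold, put $t_0=a(y_0)$, and take an integer $L>L_0$. Given $y\in K$, put $t=a(y)$ and let $y^*$ maximize $b_p-L|a-t|$ on $K$. Comparing $y^*$ with $y_0$ and using (5), we get

$$(L-L_0)|a(y^*)-t_0|\le2L|t-t_0|.$$

Since $a(y^*)$ lies in a fixed finite set, $a(y^*)=t_0$ when $y$ is close to $y_0$. For such $y$,

$$b_p(y)\le b_p(y^*)-L|t_0-t|\le b_p(y_0)-L|t_0-t|,$$

where the last step uses (5) again. This is (6). ∎

The following lemma adapts Zajíček's method of covering the singular points of a convex function by d.c. surfaces [16].

**Lemma 4.** *Let $v$ be convex on $E_1\times E_m$, and let $V(z)$ be the linear subspace parallel to the affine hull of $\partial v(z)$. There is a countable family of pairs $(a_1,a_2)$ of convex functions on $E_m$ with the following property. Whenever $z=(t,y)$ and $(1,0)\in V(z)$, the functions of some pair are differentiable at $y$ and satisfy*

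$$\nabla a_1(y)=\nabla a_2(y),\qquad a_1(y)-a_2(y)=t.$$

*Proof.* We have $V(z)=E_1\times V_0$ for a subspace $V_0$ of $E_m$. Choose a set $I$ of indices, possibly empty, such that $\eta\mapsto\eta_I$ maps $V_0$ bijectively onto the corresponding coordinate space. Let $J$ be the complementary set of indices.

The projection $(\rho,\eta)\mapsto(\rho,\eta_I)$ is injective on $\partial v(z)$, and the image of $\partial v(z)$ has interior points. Choose rational points $(r,\beta)$ and $(s,\beta)$ in this image, with $r<s$. The difference of their preimages lies in $V(z)$ and has zero $I$-component. Hence the preimages are $(r,\beta,\gamma)$ and $(s,\beta,\gamma)$, with the same $J$-component $\gamma$.

Take an integer $N>\|z\|$. For $\rho=r,s$ define the convex function

$$\omega_\rho(y')=\min_{\|(\tau,\xi)\|\le N}\,[\,v(\tau,\xi,y'_J)-\rho\tau-\beta\cdot\xi\,],$$

where $\xi$ occupies the coordinates in $I$. For $y'=y$ the minimum is attained at $(t,y_I)$. Therefore $\omega_r(y)-\omega_s(y)=(s-r)t$.

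Let $\eta\in\partial\omega_\rho(y)$. Then $\eta_I=0$, and $(\rho,\beta,\eta_J)$ satisfies the subgradient inequality for $v$ near $z$. So it belongs to $\partial v(z)$, which forces $\eta_J=\gamma$. Thus $\omega_r$ and $\omega_s$ are differentiable at $y$ with equal gradients.

Take $a_1=\omega_r/(s-r)$ and $a_2=\omega_s/(s-r)$. There are only countably many choices of $I,r,s,\beta,N$. ∎

Now let $\Phi=u-v$, with $u,v$ convex on $E_n\times E_m$. Call $z=(x,y)$ *critical in the direction* $e\in E_n$ if there is no $q\in E_m$ for which $\zeta\cdot(e,q)$ is constant over $\zeta\in\partial v(z)$. The directions in which $z$ is not critical form a linear subspace of $E_n$.

The function $(t,y')\mapsto v(x+te,y')$ has subdifferential $\{(\zeta_x\cdot e,\zeta_y)\mid\zeta\in\partial v(z)\}$ at $(0,y)$. Criticality means that no vector $(1,q)$ is orthogonal to the subspace $V$ of this function, that is, $(1,0)\in V$. Equivalently, there are $\zeta,\zeta'\in\partial v(z)$ with $\zeta_y=\zeta'_y$ and $\zeta_x\cdot e\ne\zeta'_x\cdot e$. In particular, the points critical in a given direction form a $\sigma$-compact set.

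Suppose that $y$ is a local maximizer of $\Phi_p(x,\cdot)$, and put

$$\Delta(g)=\limsup_{\alpha\to+0,\ y'\to y}\frac{\Phi_p(x+\alpha g,y')-\Phi_p(x,y)}{\alpha},\qquad D(g)=\sup_{q\in E_m}\Phi_p'(x,y;g,q).$$

No relation between $\alpha$ and $\|y'-y\|$ is imposed in $\Delta$. If $\Lambda$ is a Lipschitz constant of $\Phi$ near $(x,y)$, then

$$-\Lambda\|g\|\le D(g)\le\Delta(g)\le\Lambda\|g\|,$$

and both functions are $\Lambda$-Lipschitzian in $g$.

**Theorem 1.** *Let $\Phi=u-v$ be as above.*

(i) *If $y$ is a local maximizer of $\Phi_p(x,\cdot)$ and $(x,y)$ is not critical in the direction $g$, then $\Delta(g)=D(g)$.*

(ii) *Let $\ell=\{x_0+te\mid t\in E_1\}$, $\|e\|=1$. For almost every $p$ the following is true. If $x\in\ell$, $y$ is a local maximizer of $\Phi_p(x,\cdot)$, and $(x,y)$ is critical in the direction $e$, then $\Delta(g)=D(g)$ for all $g\in E_n$.*

*Proof.* (i) Put $z=(x,y)$, and choose $w=(g,q)$ so that $\xi\cdot w$ is constant over $\xi\in\partial v(z)$. Let $z'=(x+\alpha g,y')$, with $\alpha$ small and $y'$ near $y$. Local maximality gives $\Phi_p(z'-\alpha w)\le\Phi_p(z)$. Hence

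$$\Phi_p(z')-\Phi_p(z)\le\Phi_p(z')-\Phi_p(z'-\alpha w)\le\alpha(\zeta\cdot w-\xi\cdot w+p\cdot q),$$

where $\zeta\in\partial u(z')$ and $\xi\in\partial v(z'-\alpha w)$. Passing to the limit,

$$\Delta(g)\le u'(z;w)-v'(z;w)+p\cdot q\le D(g).$$

(ii) We first describe the exceptional set. Consider all choices of the following data:

- a pair $(a_1,a_2)$ given by Lemma 4 for the function $v(x_0+te,y)$;
- a closed ball $Y\subset E_m$ with rational center and radius;
- a rational vector $g$, a positive integer $M$, and $\lambda\in\{-M,M\}$.

For each choice put

$$a=a_1-a_2,\qquad K=\{y\in Y\mid\partial a_1(y)\cap\partial a_2(y)\ne\emptyset\},\qquad b(y)=\Phi(x_0+a(y)e,y).$$

The set $K$ is compact, and we ignore choices for which it is empty. In $E_{2+m}$ introduce the compact set $\hat K=\{(a(y),0,y)\mid y\in K\}$ and the d.c. function

$$\hat b(t,\alpha,y)=\Phi(x_0+te+\alpha g,y)-M|t-a(y)|-M\max\{-\alpha,0\}+\lambda a(y).$$

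Discard the $p$ excluded by Lemma 3 for $a,b,K$. Lemma 2, applied to $\hat b$ and $\hat K$, excludes a null set of vectors $\pi=(\sigma_1,\sigma_2,p)$. Discard also those $p$ for which the section of this set is not null in the $(\sigma_1,\sigma_2)$-plane. There are countably many choices, so by Fubini's theorem only a null set of $p$ has been discarded.

Take a remaining $p$. Let $x=x_0+t_0e$ and $y_0$ satisfy the hypotheses of (ii), and fix a rational $g$ and $\varepsilon\in(0,1)$. Choose the pair given by Lemma 4 at $(t_0,y_0)$, so that

$$a(y_0)=t_0,\qquad\nabla a(y_0)=0.$$

Choose $Y\ni y_0$ so that $y_0$ maximizes $\Phi_p(x,\cdot)$ on $Y$. Then $y_0\in K$. Choose $M\ge\Lambda(1+2\|g\|)+1$. Finally, choose $(\sigma_1,\sigma_2)$ outside the two null sections corresponding to $\lambda=\pm M$, with

$$|\sigma_1|<1,\qquad-D(g)-\varepsilon<\sigma_2<-D(g).$$

We check the two hypotheses of Lemma 2 at $\hat z=(t_0,0,y_0)$, for both values of $\lambda$.

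Since $\Phi$ is Lipschitzian on bounded sets, there is $L_0$ such that, for $y\in K$,

$$b_p(y)\le\Phi_p(x,y)+L_0|a(y)-t_0|\le b_p(y_0)+L_0|a(y)-t_0|.$$

So (6) holds with $L=M+1$. On $\hat K$ the function $\hat b_\pi$ equals $b_p(y)+(\lambda+\sigma_1)a(y)$. Hence $\hat z$ is a local maximizer of $\hat b_\pi$ relative to $\hat K$.

Because $\nabla a(y_0)=0$ and $M\ge\Lambda+1$, we have

$$\begin{aligned}\hat b_\pi'(\hat z;\tau,\theta,q)&=\Phi_p'(x,y_0;\tau e+\theta g,q)-M|\tau|-M\max\{-\theta,0\}+\sigma_1\tau+\sigma_2\theta\\&\le\Phi_p'(x,y_0;\theta g,q)-M\max\{-\theta,0\}+\sigma_2\theta .\end{aligned}$$

For $\theta>0$ this is at most $\theta(D(g)+\sigma_2)<0$. For $\theta\le0$ it is at most $|\theta|(\Lambda\|g\|+|\sigma_2|-M)\le0$, since $\Phi_p'(x,y_0;0,q)\le0$ and $|\sigma_2|\le\Lambda\|g\|+1$. Thus (2) holds.

By Lemma 2, $\hat z$ is a local maximizer of $\hat b_\pi$ on $E_{2+m}$. Setting $t=t_0$, we obtain, for small $\alpha>0$, all $y$ near $y_0$, and both $\lambda=\pm M$,

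$$\Phi_p(x+\alpha g,y)-M|a(y)-t_0|+\lambda(a(y)-t_0)+\sigma_2\alpha\le\Phi_p(x,y_0).$$

For each $y$, one of the two values of $\lambda$ makes the terms containing $a$ cancel. Therefore $\Delta(g)\le-\sigma_2<D(g)+\varepsilon$. This proves the equality for rational $g$, and continuity gives it for all $g$. ∎

## 3. D.C. CASE

Let $X\subset E_n$ be open, and let

$$G(x)=\{y\in E_m\mid h(x,y)\le0\},\qquad h_+=\max\{h,0\}.$$

A finite system of d.c. inequalities and equations can be written in this form with one d.c. function $h$. We impose two conditions.

*Condition A.* The functions $\phi$ and $h$ are d.c. on $E_{n+m}$.

*Condition B.* The sets $G(x)$, $x\in X$, are nonempty and are jointly bounded near each point of $X$. For each $x\in X$ and $y\in G(x)$ there is $\kappa>0$ such that, for all $(x',y')$ near $(x,y)$,

$$\operatorname{dist}(y',G(x'))\le\kappa\,h_+(x',y').\tag{8}$$

**Remark 1.** The error bound (8) is known as Robinson stability (see [8]). For smooth constraints it follows from the Mangasarian–Fromovitz condition [6]. If $G$ is a constant nonempty convex compact set, Condition B holds with the convex function $h=\operatorname{dist}(y,G)$.

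Put

$$f_p(x)=\max_{y\in G(x)}[\phi(x,y)+p\cdot y],\qquad\Gamma(x,g,y)=\{q\mid h_+'(x,y;g,q)=0\},$$

and let $R_p(x)$ be the set of maximizers. We say that the formula

$$f_p'(x;g)=\sup_{y\in R_p(x)}\ \sup_{q\in\Gamma(x,g,y)}[\phi'(x,y;g,q)+p\cdot q]\tag{9}$$

*holds* if the derivative on the left exists, is finite, and equals the right-hand side.

**Theorem 2.** *Let Conditions A and B be satisfied.*

(a) *Given $x_0\in X$, for almost every $p\in E_m$ formula (9) holds at $x_0$ for all $g$.*

(b) *Given a line $\ell$ with direction $e$, for almost every $p$ formula (9) holds for $g=\pm e$ at every point of $\ell\cap X$. In particular, if $n=1$, then for almost every $p$ it holds at every point of $X$ in both directions.*

(c) *Let $n\ge2$, and let $N_p$ be the set of $x\in X$ at which (9) fails for some $g$. For almost every $p$, the set $N_p$ is Lebesgue null and meets every $C^1$ hypersurface in a set of surface measure zero.*

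(d) *If $m\le2$, then at almost every $x\in X$ formula (9) holds for all $g$ and all $p$, including $p=0$.*

*Proof.* We begin with the usual exact penalty argument. For $j=1,2,\dots$ the function $\Phi^j=\phi-jh_+$ is d.c.; fix a decomposition of each. We claim that (9) holds for given $x,g,p$ provided that

$$\Delta(g)=D(g)\ \text{ for every }j\text{ and every local maximizer }y\text{ of }\Phi^j_p(x,\cdot).\tag{10}$$

Denote the right-hand side of (9) by $H$, and put $d(\alpha)=[f_p(x+\alpha g)-f_p(x)]/\alpha$. Take $y\in R_p(x)$ and put $z=(x,y)$. Let $\kappa$ be as in (8), let $L$ be a Lipschitz constant of $\phi_p$ near $z$, and let $j\ge\kappa L$. If $y'$ is near $y$ and $y''$ is a point of $G(x)$ nearest to $y'$, then

$$\Phi_p^j(x,y')\le\phi_p(x,y'')\le f_p(x)=\Phi_p^j(z).$$

So $y$ is a local maximizer of $\Phi_p^j(x,\cdot)$.

For $q\in E_m$, let $y_\alpha$ be a point of $G(x+\alpha g)$ nearest to $y+\alpha q$. By (8),

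$$\|y_\alpha-y-\alpha q\|\le\kappa\alpha\,h_+'(z;g,q)+o(\alpha).\tag{11}$$

Hence $(y_\alpha-y)/\alpha$ has a cluster point $\tilde q$ with $\|\tilde q-q\|\le\kappa h_+'(z;g,q)$. Since $h_+$ is locally Lipschitzian and vanishes at $(x+\alpha g,y_\alpha)$, we have $\tilde q\in\Gamma(x,g,y)$. It follows that

$$(\Phi_p^j)'(z;g,q)\le\phi_p'(z;g,\tilde q)\le H.\tag{12}$$

If $q\in\Gamma(x,g,y)$, then (11) gives $y_\alpha=y+\alpha q+o(\alpha)$, and so $\liminf d(\alpha)\ge\phi_p'(z;g,q)$. Taking suprema,

$$\liminf_{\alpha\to+0}d(\alpha)\ge H>-\infty.\tag{13}$$

Now choose $\alpha_k\to+0$ along which $d$ tends to its upper limit, and $y_k\in R_p(x+\alpha_kg)$. We may assume that $y_k\to y\in G(x)$. By (13), $\phi_p(x,y)=\lim f_p(x+\alpha_kg)\ge f_p(x)$, so $y\in R_p(x)$. Choose $j$ for this $y$ as above. Since $f_p(x+\alpha_kg)=\Phi_p^j(x+\alpha_kg,y_k)$, relations (10) and (12) give

$$\limsup_{\alpha\to+0}d(\alpha)\le\Delta(g)=D(g)\le H.$$

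As $D(g)$ is finite, the claim is proved. It remains to verify (10) in each case.

(a) Apply Theorem 1(ii) to every $\Phi^j$ and to the $n$ lines through $x_0$ parallel to the coordinate axes. Take $p$ outside the resulting null set, and a local maximizer $y$ of $\Phi_p^j(x_0,\cdot)$. If $(x_0,y)$ is critical in some coordinate direction, Theorem 1(ii) gives $\Delta=D$. Otherwise it is critical in no direction, and Theorem 1(i) gives the same.

(b) Apply Theorem 1(ii) to every $\Phi^j$ and the line $\ell$. This covers the points critical in the direction $e$. At the other points use Theorem 1(i) with $g=\pm e$.

(c) Let $e$ run through a countable dense set of unit vectors. Let $B^{j,e}$ consist of the triples $(x,y,p)$ such that $y$ is a local maximizer of $\Phi^j_p(x,\cdot)$, $(x,y)$ is critical in the direction $e$, and $\Delta(g)>D(g)$ for some rational $g$.

The first two requirements define $F_\sigma$ sets. The quantities $\Delta(g)$ and $D(g)$ are Borel functions of the triple, since the suprema in their definitions may be taken over rational points. So $B^{j,e}$ is Borel.

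Let $\Pi_e$ be the orthogonal projection onto $e^\perp$. The image of $B^{j,e}$ under $(x,y,p)\mapsto(\Pi_ex,p)$ is analytic, hence Lebesgue measurable. By Theorem 1(ii), its section over each point of $e^\perp$ is null. By Fubini's theorem, for almost every $p$ and all $j,e$, the set

$$B_p^{j,e}=\{x\mid(x,y,p)\in B^{j,e}\text{ for some }y\}$$

has a null projection onto $e^\perp$. Fix such a $p$.

Let $x\in N_p$. Then (10) fails for some $j,y,g$, and by continuity $g$ may be taken rational. By Theorem 1(i), the noncritical directions at $(x,y)$ form a proper subspace. Thus $x\in B_p^{j,e}$ for every $e$ in our countable set that lies outside this subspace. In particular $N_p$ is null.

If $x$ also lies on a $C^1$ hypersurface $S$, we can choose such an $e$ not tangent to $S$ at $x$. The part of $S$ where $e$ is not tangent is a countable union of Lipschitz graphs over subsets of $e^\perp$. Each of these graphs meets $B_p^{j,e}$ in a set of surface measure zero. Taking the union over $j$ and $e$ proves (c).

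(d) We use the theorem of Pavlica and Zajíček [17]: if $a$ is d.c. on $E_2$, then its values at the points where $\nabla a$ exists and vanishes form a null set. Adding a dummy variable gives the same on $E_1$.

Fix $j$ and a coordinate direction $e$. The set of $x$ such that $(x,y)$ is critical in the direction $e$ for some $y$ is $\sigma$-compact. By Lemma 4 and the theorem just quoted, it meets each line parallel to $e$ in a null set, so it is null. Outside the union of these sets over $j$ and $e$, Theorem 1(i) gives (10) for all $g$ and $p$. ∎

**Remark 2.** In [1], $\Gamma$ is the closure of the set of $q$ such that $y+\alpha q\in G(x+\alpha g)$ for all small $\alpha>0$. That set is contained in ours. If $G$ allows first-order approximation, as assumed in [1], then (11) gives the reverse inclusion. In that case (9) is exactly formula (1) for $\phi_p$. If $\phi_p=u-v$ with $u,v$ convex, substituting the quasidifferential $[\partial u,-\partial v]$ gives the formula of Theorem 2 of [1].

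**Remark 3.** Theorem 2 uses neither Condition 2 nor first-order approximation. In exchange it requires Conditions A and B, and it excludes null sets, so it does not replace the theorem of [1] at a prescribed pair $(x,p)$. We also do not prove that the set $N_p$ in (c) has zero $(n-1)$-dimensional Hausdorff measure.

**Example 1.** Condition 2 of [1] may fail for an interval of tilts. Let $\chi$ be smooth, with support in $(1/2,2)$ and $\chi(1)=1$. Take $n=m=1$, $G\equiv[-2,2]$ and

$$\phi(x,y)=\psi(x,y)-\tfrac12y^2,\qquad\psi(x,y)=\sum_{k\ge1}64^{-k}\chi(16^kx)\sin(8^ky).$$

The function $\psi$ is $C^1$, and for $x\ne0$

$$|\psi_{xx}|\le C|x|^{-1/2},\qquad|\psi_{xy}|\le C|x|^{-1/4},\qquad|\psi_{yy}|\le C.$$

Hence $\psi+C'(|x|^{3/2}+y^2)$ is convex for large $C'$, and Theorem 2 applies.

For $|p|<2$ we have $R_p(0)=\{p\}$. For large $k$, any $y_k\in R_p(16^{-k})$ satisfies $y_k-p=8^{-k}\cos(8^ky_k)$. If $y_k-p=O(16^{-k})$, it follows that $\cos(8^kp)\to0$. This is impossible, because $\cos\theta\to0$ implies $\cos8\theta\to1$. Thus Condition 2 fails at $x=0$ for every $p\in(-2,2)$.

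**Example 2.** For $m\ge3$ the untilted formula may fail on a whole interval, so the bound on $m$ in (d) is sharp. By Whitney's construction [18], there are a $C^2$ function $a$ on $E_m$ and a compact set $K$ such that $\nabla a=0$ on $K$ and $a(K)\supset[0,1]$. Let $\psi\ge0$ be smooth with zero set $K$, and let $G$ be a closed ball containing $K$ in its interior. Take the d.c. function

$$\phi(x,y)=-|x-a(y)|-\psi(y).$$

For every $x\in(0,1)$ we have $f_0(x)=0$ and $R_0(x)=K\cap a^{-1}(x)$. The left-hand side of (9) is $0$, while the right-hand side is $-|g|$.

**Example 3.** For $n=2$ the set $N_p$ may be nonempty for every $p$. Take $G\equiv[-1,1]$ and

$$\phi(x,y)=x_2y-|x_1-y^3|.$$

At $x=(0,-p)$ the only maximizer is $y=0$. For $g=(1,0)$ the left-hand side of (9) is $0$ and the right-hand side is $-1$. Taking $\ell=\{x_1=0\}$, we see that (b) cannot be extended to directions transversal to $\ell$.

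**Example 4.** Condition A cannot be replaced by quasidifferentiability, even if $\phi$ is the minimum of two $C^{1,\lambda}$ functions with $\lambda<1$ arbitrarily close to 1.

Fix $\mu\in(1+\lambda,2)$ and a small $c>0$, and put $r_k=c\,2^{-k}k^{-2}$. Let $\chi\ge0$ be smooth, with support in $(-1,1)$ and $\chi(0)=1$. Define

$$a(y)=\sum_{k\ge1}2^{-\mu k}\sum_{i\in\mathbb Z}\chi\Big(\frac{y-i2^{-k}}{r_k}\Big).$$

Since $\sum_k2^{-\mu k}r_k^{-1-\lambda}<\infty$, this function is of class $C^{1,\lambda}$. The set $K=\{y\in[0,1]\mid a(y)=0\}$ has measure at least $1-2c\sum k^{-2}>0$, and $a'=0$ on $K$ because $a\ge0$. Take $G\equiv[-1,2]$ and

$$\phi(x,y)=-\tfrac12y^2-|x-a(y)|.$$

Let $p\in K$. Then $R_p(0)=\{p\}$ and $f_p(0)=p^2/2$. The right-hand side of (9) at $x=0$, $g=1$ equals $-1$.

Given a small $\alpha>0$, choose $k$ with $2^{-\mu(k+1)}<\alpha\le2^{-\mu k}$. Since $a(p)=0$ and $a(i2^{-k})\ge\alpha$ for all $i$, there is $y$ with $|y-p|\le2^{-k}$ and $a(y)=\alpha$. Therefore

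$$0\ge f_p(\alpha)-f_p(0)\ge-\tfrac12\,4^{-k}\ge-2\alpha^{2/\mu}.$$

So $f_p'(0;1)=0$, and (9) fails at the fixed point $x=0$ for a set of tilts of positive measure.

## REFERENCES

1. V.F. Demyanov and I.S. Zabrodin. Directional differentiability of a continual maximum function of quasidifferentiable functions. WP-83-58, IIASA, Laxenburg, 1983.
2. J.M. Danskin. The Theory of Max-Min. Springer, New York, 1967.
3. J. Gauvin and F. Dubeau. Differential properties of the marginal function in mathematical programming. Math. Programming Study, 19, pp. 101–119, 1982.
4. R. Janin. Directional derivative of the marginal function in nonlinear programming. Math. Programming Study, 21, pp. 110–126, 1984.
5. J. Gauvin and R. Janin. Directional behaviour of optimal solutions in nonlinear mathematical programming. Math. Oper. Res., 13, pp. 629–649, 1988.
6. J.F. Bonnans and A. Shapiro. Perturbation Analysis of Optimization Problems. Springer, New York, 2000.
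7. B. Luderer, L. Minchenko, and T. Satsura. Multivalued Analysis and Nonlinear Programming Problems with Perturbations. Kluwer, Dordrecht, 2002.
8. K. Bai and J.J. Ye. Directional derivative of the value function for parametric set-constrained optimization problems. arXiv:2311.03604, 2023.
9. W. Mao and J.J. Ye. Directional subdifferentials of the value function in Asplund spaces. arXiv:2608.20241, 2026.
10. J.E. Spingarn and R.T. Rockafellar. The generic nature of optimality conditions in nonlinear programming. Math. Oper. Res., 4, pp. 425–430, 1979.
11. D. Drusvyatskiy, A.D. Ioffe, and A.S. Lewis. Generic minimizing behavior in semi-algebraic optimization. SIAM J. Optim., 26, pp. 513–534, 2016.
12. J. Bolte, E. Pauwels, and C. Traoré. The adjoint state method for parametric definable optimization without smoothness or uniqueness. arXiv:2603.26503, 2026.
13. P. Hartman. On functions representable as a difference of convex functions. Pacific J. Math., 9, pp. 707–713, 1959.
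14. R.T. Rockafellar. Convex Analysis. Princeton University Press, Princeton, 1970.
15. A. Figalli. The Monge–Ampère Equation and Its Applications. European Mathematical Society, Zürich, 2017.
16. L. Zajíček. On the differentiation of convex functions in finite and infinite dimensional spaces. Czechoslovak Math. J., 29, pp. 340–348, 1979.
17. D. Pavlica and L. Zajíček. Morse–Sard theorem for d.c. functions and mappings on $\mathbb R^2$. Indiana Univ. Math. J., 55, pp. 1195–1207, 2006.
18. H. Whitney. A function not constant on a connected set of critical points. Duke Math. J., 1, pp. 514–517, 1935.
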